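# Convergent Value-Aware Planning with Deterministic Latent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MuZero and its successors plan with deterministic latent models, even when the environment is random. Such a model is known to be able to reproduce one Bellman backup. This does not tell us whether the full loop of multi-step model learning, search and policy improvement finds a good policy. We answer that question for KL-regularized search of strength $\eta$.

With its usual loss and a tuned $\eta$, MuZero approaches the optimal value in every finite MDP at the rate $T^{-1/2}$, and no annealing schedule does better. When transitions deviate from determinism with probability $p\to0$, it has a sharp threshold at $\eta=\log(1/p)$. Above the threshold it can converge to a policy with constant error.

We then characterize the multi-step losses that are calibrated. They condition the model on the policy's random seeds rather than on its actions. This change has no effect in deterministic environments. In stochastic ones, it gives convergence to the optimum at the rate $1/T$ for every unroll length, bootstrap length and search strength, with a model that is still deterministic.

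## 1 Introduction

A value-aware model is trained to predict rewards and values rather than observations (Farahmand et al., 2017; Grimm et al., 2020). MuZero (Schrittwieser et al., 2020) and TD-MPC (Hansen et al., 2022) unroll such a model along logged action sequences and then search it for better actions. Their latent dynamics are deterministic.

Oh et al. (2017) suggested that deterministic latent models can be adequate in stochastic environments. Voelcker et al. (2025) proved this for one step and one value function. They also organized the value-aware losses into the $(m,b)$-VAML family, with unroll length $m$ and bootstrap length $b$, and removed a bias caused by sampling from a stochastic model. On the other side, Rezende et al. (2020) showed that multi-step partial models can be confounded by the policy that collected the data. MuZero is also known to perform poorly in games of chance (Antonoglou et al., 2022). None of these results describes where the learning loop ends up.

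**Research question:** We ask two questions. (a) When does MuZero converge to a good policy in a stochastic environment? (b) Is there a multi-step loss under which a deterministic latent model always yields an optimal policy, however hard the agent searches?

**Contributions:** We first characterize calibration for multi-step losses. The true environment is guaranteed to minimize the loss exactly when the model's inputs carry no information about the states visited during the unroll (Theorem 1). Logged actions violate this condition, and a variance correction does not restore it.

We then answer (a) with upper and lower bounds for the whole loop (Theorems 2 and 3). They determine the long-run error for $\eta\le1$, the best rate in the number of rounds, and the critical search strength in nearly deterministic environments. Changing only the planner cannot make lookahead safe (Proposition 5).

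Our main result answers (b) positively. With a seed-conditioned loss, the loop converges to the optimum for all $m$, $b$ and $\eta$ (Theorem 6). The guarantee is stable under model error, with no factor exponential in $m$ (Corollary 7). Under exhaustive search, an exact stochastic model can still save a factor $m$ in the number of rounds, and expressive seeds recover that factor (Theorem 8).

## 2 Background

**Reinforcement learning:** We consider a finite MDP with layers $\mathcal X_1,\dots,\mathcal X_H$, initial state $x_1$, $A\ge2$ actions and kernel $P$. Rewards in layer $h$ satisfy $r(x,a)\in[0,c_h]$, where $\sum_h c_h\le1$. This covers both dense and terminal rewards. After layer $H$ the process stays in a terminal state, where all rewards and values are zero. A function is *admissible* if its values in layer $h$ lie in $[0,\sum_{k\ge h}c_k]$.

We write
$$PV(x,a)=\sum_{x'}P(x'|x,a)V(x'),\qquad \mathcal T^\pi V(x)=\sum_a\pi(a|x)\,(r+PV)(x,a).$$
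The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings. An environment is *$p$-noisy* if every pair $(x,a)$ has a successor of probability at least $1-p$.

**Model-based RL:** A rollout from $(x,a)$ has states $x^{(0)}=x,x^{(1)},\dots$, actions $a^{(0)}=a,a^{(1)},\dots$ and rewards $r^{(i)}$. Regularized search averages predicted returns with the soft mean
$$\mathbb L[X]=\tfrac1\eta\log\mathbb E\,e^{\eta X},\qquad \eta>0.$$
As the *search strength* $\eta$ grows, the soft mean moves from the mean to the maximum.

## 3 The value-aware planning framework

### 3.1 Multi-step losses

Fix $1\le m\le H$ and $0\le b\le H$. At each unrolled step after the first, the model receives a token from a finite set that describes what the agent did.

A *conditioning scheme* for a policy $\pi$ draws a token $u\sim\kappa(\cdot|x)$ and then an action $a\sim\sigma(\cdot|x,u)$, in such a way that $a\sim\pi(\cdot|x)$. MuZero uses *action conditioning*, in which $u=a$ and $\kappa=\pi$.

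A deterministic latent model computes $z_1=f(\varphi(x),a)$ and $z_{i+1}=f(z_i,u^{(i)})$. It has a reward head $\hat r$, a value head $\hat v$ and a token head $\hat\kappa$. The token head is MuZero's policy head. For an admissible value target $Y$, the loss is
$$\mathbb E\Big[\sum_{i=0}^{m-1}\big(\hat r(z_{i+1})-r^{(i)}\big)^2+\sum_{i=1}^{m}\big(\hat v(z_i)-Y(x^{(i)})\big)^2-\sum_{i=1}^{m-1}\log\hat\kappa(u^{(i)}|z_i)\Big].\tag{1}$$

An *exact model* minimizes (1) at every root $(x,a)$, with no capacity constraint. Its heads are the conditional means and probabilities given the root and the tokens read so far.

The predicted return of a token sequence $u=(u^{(1)},\dots,u^{(m-1)})$ is
$$g(x,a,u)=\sum_{i=0}^{m-1}\hat r(z_{i+1})+\hat v(z_m).$$
For an exact model, the tower property gives
$$\mathbb E_{u\sim\hat\kappa}\,g(x,a,u)=\big(r+P(\mathcal T^\pi)^{m-1}Y\big)(x,a).\tag{2}$$
Thus a deterministic model evaluates the data policy correctly at every depth. Search, however, does not take this average.

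### 3.2 Search and the learning loop

The search value is
$$Q(x,a)=\mathbb L_{u\sim\hat\kappa}\,[\,g(x,a,u)\,].\tag{3}$$
This is the result of backing up the latent tree with a KL penalty of weight $1/\eta$ toward the prior at each node. It idealizes tree search as regularized policy optimization, following Grill et al. (2020) and the softmax update of Danihelka et al. (2022).

The loop starts from the uniform policy $\pi_0$ and the target $Y_0=(\mathcal T^{\pi_0})^b\,0$. In round $t$, it fits a model to $(\pi_t,Y_t)$, computes search values $Q_t$, and sets
$$U_t(x)=\mathbb L_{a\sim\pi_t(\cdot|x)}[Q_t(x,a)],\qquad \pi_{t+1}=\pi_t\,e^{\eta(Q_t-U_t)},\qquad Y_{t+1}=(\mathcal T^{\pi_{t+1}})^b\,U_t.\tag{4}$$
As in MuZero, the value target is a $b$-step return bootstrapped from search values. For $b=H$ it is $Y_t=V^{\pi_t}$.

Below, "MuZero" means this loop with exact action-conditioned models. We measure
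$$\mathrm{Err}_T=\frac1T\sum_{t=0}^{T-1}\big(V^*(x_1)-V^{\pi_t}(x_1)\big).$$

| Deterministic model, $m\ge2$ | Action conditioning | Seed conditioning |
|---|---|---|
| Calibrated for every policy | no | yes |
| Worst long-run error ($\eta\le1$, $b=H\ge4$) | $\Theta(\min\{1,\eta H\})$ | $0$ |
| Safe search strength as $p\to0$ | up to $\log(1/p)$ | any |
| Rate in $T$ with the best schedule ($b=H$) | $\Theta(T^{-1/2})$ | $O(1/T)$ |

*Table 1: Overview of the results.*

## 4 Analysis of MuZero in stochastic environments

Proofs for this section are in Appendix A.2.

### 4.1 Calibration of multi-step losses

The true environment can itself serve as a model. Given fixed tokens, it follows $P$ and draws each action from $\sigma$. We call a scheme *calibrated* if the expected rewards and values of this process minimize the squared terms of (1), in every environment on the given state space and for every admissible $Y$.

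We call a scheme a *seed scheme* if, in each layer after the first, $\kappa(\cdot|x)$ does not depend on $x$.

**Theorem 1.** *Let $m\ge2$ and $\eta>0$. The following statements are equivalent.*

1. *The scheme is a seed scheme.*
2. *The scheme is calibrated.*
3. *In every environment and for every admissible $Y\le V^*$, the exact model has $Q\le Q^*$.*

The variance correction of Voelcker et al. (2025) scores a stochastic model through its mean prediction, so Theorem 1 applies to it as well. With logged actions, it is calibrated for $m=1$, the setting of their experiments. For $m\ge2$ and a state-dependent data policy, it need not be.

### 4.2 Convergence of MuZero

Despite this bias, weak search finds a good policy in every environment. Strong search does so too if the environment is close enough to deterministic.

**Theorem 2.** *For every $m$, MuZero satisfies the following bounds.*

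*(a) If $b=H$, then*
$$\mathrm{Err}_T\le\frac{H\log A}{\eta T}+\frac{\eta H}{8}.$$
*In particular, $\eta=\sqrt{8\log A/T}$ gives $\mathrm{Err}_T\le H\sqrt{\log A/(2T)}$. If every suboptimal action has $V^*(x)-Q^*(x,a)>\eta/8$, then $V^{\pi_t}\to V^*$.*

*(b) For every $b$ and every $p$-noisy environment,*
$$\mathrm{Err}_T\le\frac HT\Big(1+\frac{\log A}{\eta}\Big)+8H^2\beta,\qquad \beta=\min\Big\{\frac\eta8,\ mp+\frac1\eta\log\big(1+2mp\,\eta e^\eta\big)\Big\}.$$

### 4.3 Lower bounds

The next result concerns exact models and runs that start from the uniform policy. Its failures are therefore not caused by limited data or capacity.

**Theorem 3.** *Let $m\ge2$ and $A=2$.*

*(a) For every $b$, $\eta$, $p\in(0,\frac12]$ and $\ell\in(0,1)$, there is a $p$-noisy environment in which*
$$\lim_{t\to\infty}\big(V^*(x_1)-V^{\pi_t}(x_1)\big)\ge\tfrac1\eta\log(1-p+pe^\eta)-p-\ell.$$

*(b) For $b=H\ge4$ and $\eta\le1$, there is an environment in which this limit is at least $\min\{(H-3)\eta/64,\ 1/8\}$.*

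*(c) For $b=H\ge3$ and every $T$, there is an environment in which*
$$V^*(x_1)-V^{\pi_t}(x_1)\ge\frac1{300\sqrt T}\qquad\text{for all }t\le T,$$
*whatever strengths $\eta_0,\eta_1,\dots$ are used in successive rounds.*

Parts (b) and (c) match the bias term and the dependence on $T$ in Theorem 2(a). Part (a) and Theorem 2(b) together locate a threshold.

**Corollary 4.** *Fix $H\ge m\ge2$ and $b$, and let $\eta=\alpha\log(1/p)$ with $\alpha>0$. Let $E(p)$ be the supremum of $\limsup_T\mathrm{Err}_T$ over $p$-noisy environments. As $p\to0$,*
$$E(p)\to0\quad\text{if }\alpha\le1,\qquad\qquad \liminf E(p)\ge1-1/\alpha\quad\text{if }\alpha>1.$$

The obstruction is not specific to (3). Define the *search tree* at $x$ as the outputs of all heads of the exact action-conditioned model, along all action sequences from $x$, with $Y=V^\pi$.

**Proposition 5.** *Take a deterministic environment, a full-support policy $\pi$ and a root $x$. There are a stochastic environment and a policy that produce the same search tree, and whose optimal action values at the root equal the original $Q^\pi(x,\cdot)$.*

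A planner that sees only the tree cannot tell the two environments apart. Whenever its lookahead overrules the one-step greedy choice in the first, it makes a strict mistake in the second.

### 4.4 Discussion of theoretical results

A competent agent acts differently after good and bad luck. Its logged actions therefore reveal chance outcomes, and the model learns that the action taken after good luck predicts a high return. Search then selects this action as though it could select the luck.

Selecting an event of probability $p$ costs $\log(1/p)/\eta$ in regularization and gains at most $1$. This explains the location of the threshold.

> **Insight 1 (Search strength).** With action conditioning, more search can make the final policy worse. The search strength that is safe in the worst case grows only logarithmically as the environment approaches determinism.

## 5 Deterministic models for optimal control

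Proofs for this section are in Appendix A.3.

### 5.1 The seed-conditioned loss

Every policy has a seed scheme. Split $[0,1]$ into intervals of lengths $\pi(a|x)$, draw $u$ uniformly, and play the action whose interval contains $u$. Only finitely many cells of $[0,1]$ matter. We call this the *quantile scheme*. For a Gaussian policy, the analogous token is the standardized action noise.

The scheme needs no new data. If the action probabilities were logged, $u$ can be drawn afterwards, uniformly from the interval of the logged action. In a deterministic environment, its search values equal those of MuZero (Lemma 3 with $p=0$).

To allow for model and search errors, define $\|f\|_h=\sup_\pi\mathbb E^\pi|f(x_h)|$ for trajectories that start at $x_1$.

**Theorem 6.** *Fix any $m$, $b$ and $\eta$, and run (4) with admissible values $Q_t$. Let $\bar Q_t$ be the search values of the exact model for $(\pi_t,Y_t)$ under any seed scheme. Suppose that for all $h$ and all $t<T$,*
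$$\big\|\max_a|Q_t(\cdot,a)-\bar Q_t(\cdot,a)|\big\|_h\le\varepsilon.$$
*Then, in every environment,*
$$\mathrm{Err}_T\le\frac HT\Big(1+\frac{\log A}{\eta}\Big)+8H^2\varepsilon.$$
*If $Q_t=\bar Q_t$ for all $t$, the last iterate satisfies*
$$V^*(x_1)-V^{\pi_T}(x_1)\le\frac HT\Big(1+\frac{\log A}{\eta}\Big).$$

The theorem converts training loss into control performance. For a seed scheme the token law is known, so only the reward and value heads are learned. We clip these heads to the ranges of their targets.

**Corollary 7.** *Suppose that roots in layer $h$ are drawn from $\mu_h$, and that every policy's state-action distribution in that layer is at most $C\mu_h$. If each fitted seed-conditioned model has excess loss at most $\ell$ in every layer, then*
$$\mathrm{Err}_T\le\frac HT\Big(1+\frac{\log A}{\eta}\Big)+8H^2e^\eta\sqrt{C(m+1)\ell}.$$

The data must cover state-action pairs, but not the $A^m$ action sequences.

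Zero excess loss can be attained by a small model. Suppose that $P(x'|x,a)=\langle\psi(x,a),\omega(x')\rangle$ with $\psi,\omega\in\mathbb R^d$. Set $z_1=\psi(x,a)$ and
$$z_{i+1}=\sum_{x',a'}\sigma(a'|x',u^{(i)})\,\psi(x',a')\,\langle\omega(x'),z_i\rangle.$$
By induction, $x^{(i)}$ has law $\langle\omega(\cdot),z_i\rangle$ given the seeds. This $d$-dimensional linear model, with heads that may also read the latest token, is therefore exact for every $m$.

### 5.2 What stochastic models still provide

To measure the benefit of depth, consider exhaustive search with $b=H$. The seeds are decision rules from a finite set $\mathcal U_t$ that contains $\pi_t$. We set $Q_t=\max_u g(\cdot,\cdot,u)$ for the exact model, and let $\pi_{t+1}$ be uniform over the maximizing actions.

If $\mathcal U_t$ contains all deterministic decision rules, this is depth-$m$ expectimax with the true stochastic kernel.

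**Theorem 8.**

*(a) In every environment, exhaustive search reaches an optimal policy within $H$ rounds.*

*(b) It needs at most $\lceil H/m\rceil$ rounds if every $\mathcal U_t$ contains an optimal rule. The same holds if the environment is deterministic and every $\mathcal U_t$ contains the constant rules.*

*(c) Suppose that $\mathcal U_t$ consists of $\pi_t$ and the constant rules. There is an environment with $A=2H$ in which, for every $m$, the error is at least $1/2$ after each of the first $H-1$ rounds.*

> **Insight 2 (Remarks on practice).** After the first step, feed the dynamics network the policy's noise instead of its action, and search over noise sequences. Chance nodes can speed up planning, but they are not needed to reach the optimum.

## 6 Related work

**VAML and MuZero:** Farahmand (2018) bounds the error of iterated one-step value-aware learning. Grimm et al. (2021) relate the MuZero loss to proper value equivalence. Our starting point is Voelcker et al. (2025), who treat the model's sampling variance and the existence of one-step deterministic models.

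Jiang (2024) gives counterexamples for multi-step reward prediction, including one where evaluating an arbitrary action sequence takes exponentially many samples. Corollary 7 avoids that example because regularized search reweights sequences by at most $e^\eta$. Tian et al. (2026) analyze MuZero-style learning for linear quadratic Gaussian control. We know of no earlier convergence theorem for the multi-step loop in general stochastic MDPs.

**Confounding and luck:** Rezende et al. (2020) discovered the confounding of partial models by the data policy. Their remedy generates a backdoor variable at each planning step, which makes the model stochastic. Antonoglou et al. (2022) also add chance nodes, and Chowdhury et al. (2026) add contingency planning to a frozen world model.

Related optimism about luck occurs in control as inference (Levine, 2018) and in return-conditioned learning (Paster et al., 2022; Brandfonbrener et al., 2022). Our results quantify its effect on the MuZero loop and prove convergence with a model that stays deterministic.

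**Planning and policy optimization:** Writing a policy as a function of its noise is standard (Ng and Jordan, 2000; Heess et al., 2015). So is planning over closed-loop behaviors (Sutton et al., 1999; Wang and Ba, 2020).

Our telescoping arguments follow the analysis of natural policy gradient by Agarwal et al. (2021), combined with the monotonicity used in modified policy iteration (Puterman and Shin, 1978). Efroni et al. (2018) and Protopapas and Barakat (2024) analyze lookahead based on the true Bellman operator, and Theorem 8(b) adapts that idea. A deterministic latent model does not supply this operator, and Lemma 2 takes its place.

## 7 Conclusions

Deterministic latent models suffice for optimal control in stochastic environments, provided that their inputs do not reveal chance outcomes. MuZero's inputs do reveal them, which limits both its search strength and its convergence rate. Conditioning on seeds removes these limits for the whole $(m,b)$ family.

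The analysis has clear boundaries. It treats KL-regularized and exhaustive search, not the finite-simulation dynamics of pUCT, although Proposition 5 applies to any planner that sees only the search tree. The updates (4) are exact, and coverage is assumed rather than obtained by exploration. We do not analyze the optimization of (1), and we report no experiments.

## A Proofs and mathematical clarifications

### A.1 Helper lemmata

**Lemma 1.** *The soft mean is monotone and convex in $X$, commutes with adding constants, and is nondecreasing in $\eta$. Replacing $X$ by a conditional expectation does not increase it. For $X,Z\in[0,1]$,*
$$\mathbb EX\le\mathbb L[X]\le\mathbb EX+\eta/8,$$
$$|\mathbb L[X]-\mathbb L[Z]|\le\tfrac1\eta\log\big(1+\eta e^\eta\,\mathbb E|X-Z|\big)\le e^\eta\,\mathbb E|X-Z|.$$
*The first inequality is strict unless $X$ is almost surely constant.*

*Proof.* The general properties and the first display follow from the inequalities of Jensen and Hölder and from Hoeffding's lemma. For the second display, note that $|\mathbb Ee^{\eta X}-\mathbb Ee^{\eta Z}|\le\eta e^\eta\mathbb E|X-Z|$ and that both expectations are at least $1$. ∎

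For $f\ge0$, define $Mf(x)=\max_aPf(x,a)$. Under any policy, the expectation of $f$ after $k$ steps from $x$ is at most $M^kf(x)$. Moreover,
$$\|Mf\|_h\le\|f\|_{h+1},\tag{5}$$
because a policy can take the maximizing action in layer $h$.

Under a seed scheme, all tokens can be drawn before the rollout, independently of the environment. Conditioning on them is therefore the same as holding them fixed, and later tokens say nothing about earlier rewards. The exact model consequently satisfies
$$g(x,a,u)=\mathbb E\Big[\sum_{i<m}r^{(i)}+Y(x^{(m)})\Big]\quad\text{with the tokens held fixed at }u.\tag{6}$$

**Lemma 2.** *Let $Q$ be the search values of the exact model for $(\pi,Y)$ under a seed scheme. Put $U(x)=\mathbb L_{a\sim\pi}[Q(x,a)]$ and $d=(Y-\mathcal T^\pi Y)_+$. Then*
$$(r+PY)(x,a)-\sum_{i=1}^{m-1}M^id(x)\ \le\ Q(x,a)\ \le\ (r+PU)(x,a)+M^md(x).$$

*Proof.* For the lower bound, Lemma 1 and (2) give $Q\ge r+P(\mathcal T^\pi)^{m-1}Y$. Now apply $\mathcal T^\pi Y\ge Y-d$ a total of $m-1$ times.

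For the upper bound, take a state $y$ after the first layer. Let $g_k(y,u)$ be the expectation of $k$ rewards plus $Y$ at the state reached, when all $k$ actions from $y$ use the fixed tokens $u$. Put $S_k(y)=\mathbb L_u[g_k(y,u)]$. We compare these functions in three steps.

First, (6) gives
$$g(x,a,u)=r(x,a)+\sum_yP(y|x,a)\,g_{m-1}(y,u).$$
The law of $u$ is the same for all successors $y$. Convexity of the soft mean therefore yields $Q\le r+PS_{m-1}$.

Second, averaging $g_m(y,\cdot)$ over its last token gives $g_{m-1}(y,\cdot)$ with $Y$ replaced by $\mathcal T^\pi Y$. This average is at least $g_{m-1}(y,\cdot)-M^{m-1}d(y)$. By Lemma 1, $S_{m-1}\le S_m+M^{m-1}d$.

Third, $g_m(y,\cdot)$ is the conditional expectation of $g(y,a,\cdot)$ given the tokens, where $a\sim\pi(\cdot|y)$ is generated from the first token. Hence $S_m\le U$.

Combining the three inequalities proves the upper bound. ∎

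**Lemma 3.** *Fix $\pi$ and an admissible $Y$ in a $p$-noisy environment. The exact search values under action conditioning and under the quantile scheme differ by at most the constant $\beta$ of Theorem 2.*

*Proof.* Both predicted returns lie in $[0,1]$ and have the mean (2). By Lemma 1, their soft means differ by at most $\eta/8$.

For the other bound, designate a successor of probability at least $1-p$ for each state-action pair. This defines a deterministic *nominal* environment. Run it and the real environment from $(x,a)$ with the same quantile seeds. Let $D$ be the event that one of the $m$ real transitions misses its designated successor. Given the seeds, $D$ has probability at most $mp$, and outside $D$ the two trajectories agree.

Let $Z$ be the nominal sum of $m$ rewards and the final value of $Y$. It is a function of the seeds. By (6), the seed-conditioned prediction is within $mp$ of $Z$. Its search value is therefore within $mp$ of $\mathbb L[Z]$.

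Now let $g$ be the action-conditioned prediction. Let $Z'$ be the nominal return obtained by replaying the real action sequence. Each term of $g$ is the conditional mean of a real reward or value, given a prefix of the actions. The corresponding term of $Z'$ is determined by that same prefix, and it equals the real term outside $D$.

The ranges of these terms sum to at most $1$, so $\mathbb E|g-Z'|\le mp$. Also, $Z'=Z$ outside $D$. Thus $\mathbb E|g-Z|\le2mp$, and Lemma 1 completes the proof. ∎

**Lemma 4.** *The action-conditioned search value $Q(x,a)$ is continuous in $Y$ and in the policy at later layers, including at deterministic policies.*

*Proof.* We have $e^{\eta Q(x,a)}=\sum_u\Pr(u)\,e^{\eta g(x,a,u)}$. If the limiting probability of $u$ is positive, the conditional means that make up $g$ converge. Otherwise the summand tends to zero, because $g$ is bounded. ∎

### A.2 Main results: Section 4

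**Proof of Theorem 1.** For a seed scheme, conditioning on tokens is the same as fixing them. This gives statement 2. Each fixed token sequence defines a policy, so (6) and $Y\le V^*$ imply $g\le Q^*$. This gives statement 3.

Conversely, suppose that $\kappa(\cdot|y)\ne\kappa(\cdot|y')$ for two states in a layer $h\ge2$. Let every transition from layer $h-1$ lead to $y$ or $y'$ with equal probability. Give reward $1$ at $y$ and $0$ elsewhere, and take $Y=0$.

From layer $h-1$, every fixed token sequence earns $1/2$ in expectation, and $Q^*=1/2$. The minimizer of (1) instead predicts
$$\frac{\kappa(u^{(1)}|y)}{\kappa(u^{(1)}|y)+\kappa(u^{(1)}|y')}.$$
This prediction has mean $1/2$ and is not constant. Statement 2 therefore fails, and by Lemma 1 so does statement 3. ∎

**Proof of Theorem 2.** (a) Here $Y_t=V^{\pi_t}$. By (2) and Lemma 1,
$$Q^{\pi_t}\le Q_t\le Q^{\pi_t}+\eta/8.$$
The value $U_t$ is the soft mean of $g$ over the root action and the tokens together, so $U_t\le V^{\pi_t}+\eta/8$. Hence
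$$\frac1\eta\log\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}\ge Q^{\pi_t}(x,a)-V^{\pi_t}(x)-\frac\eta8.$$

Sum this inequality along a trajectory of an optimal policy and take expectations. The right side telescopes to $V^*(x_1)-V^{\pi_t}(x_1)-\eta H/8$. After summing over $t<T$, the left side is at most $H\log A/\eta$. This proves the bound.

For the last claim, use backward induction over layers. Suppose that $V^{\pi_t}\to V^*$ in later layers. An optimal action then has $\liminf_tQ_t(x,a)\ge V^*(x)$. A suboptimal action has $Q_t(x,a)\le Q^*(x,a)+\eta/8<V^*(x)$. By (4), the probability of each suboptimal action tends to zero.

(b) The action-conditioned values are admissible. By Lemma 3, they satisfy the hypothesis of Theorem 6 with $\varepsilon=\beta$. That theorem is proved in Appendix A.3 without using this section. ∎

**Proof of Theorem 3.** Unused final layers are filled with a single zero-reward state.

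*(a) A rare prize.* Put $s=\frac1\eta\log(1-p+pe^\eta)$. At the root, the action *safe* leads to a state that pays $s$. The action *gamble* leads to $W$ with probability $p$ and to $L$ otherwise. The rewards there are
$$r(W,1)=1,\qquad r(L,0)=\ell,\qquad r(W,0)=r(L,1)=0.$$

At $W$ and $L$, the search values equal the rewards. Thus $\pi_t(1|W)\to1$ and $\pi_t(0|L)\to1$. Since $m\ge2$, the value target plays no role. Lemma 4 gives
$$Q_t(x_1,\text{gamble})\to\tfrac1\eta\log\big(pe^\eta+(1-p)e^{\eta\ell}\big)>s=Q_t(x_1,\text{safe}).$$
The probability of gambling therefore tends to $1$. The value tends to $p+(1-p)\ell$, while $V^*(x_1)\ge s$.

*(b) A chain of gambles.* Let
$$n=H-2,\qquad \Delta=\min\Big\{\frac\eta{32},\ \frac1{4(n-1)}\Big\},\qquad w_j=\frac14+(j-1)\Delta\in\Big[\frac14,\frac12\Big].$$
Layer $j\le n$ contains decision states $(j,f)$, where $f$ is a bit. The initial state is $(1,0)$.

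The action *continue* leads to $(j+1,f')$ with a fresh uniform bit $f'$. At $j=n$ it yields payoff $0$. The action *gamble* leads to a winning state with probability $w_j$ and to a losing state otherwise. Both states remember $f$.

In the winning state, action $f$ yields payoff $1$. In the losing state, action $1-f$ yields payoff $1/2$. The other actions yield $0$. Payoffs are carried to layer $H$ by states in which actions have no effect, and the policy stays uniform in those states.

In the winning and losing states, the policy converges to the paying action. The true value of gambling at stage $j$ thus tends to $v_j=(1+w_j)/2$. At a root $(j,f)$ the bit is known, so in the limit the next action reveals the outcome. By Lemma 4,
$$Q_t((j,f),\text{gamble})\to\tfrac12+\tfrac1\eta\Lambda(\eta/2),\qquad \Lambda(\lambda)=\log(1-w_j+w_je^\lambda).$$
On $[0,\frac12]$ we have $\Lambda'\in[\frac14,\frac34]$, so $\Lambda''=\Lambda'(1-\Lambda')\ge3/16$. The limit is therefore at least $v_j+3\eta/128$.

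We show by backward induction that the policy converges to gambling at every stage. This is clear at stage $n$. Suppose it holds at stage $j+1$. After *continue*, the limiting policy gambles and then plays $f'$ or $1-f'$. The bit $f'$ is uniform and unknown at the root, so the action sequence is independent of the payoff. Hence
$$Q_t((j,f),\text{continue})\to v_{j+1}=v_j+\Delta/2<v_j+3\eta/128,$$
which completes the induction.

The limiting error is $v_n-v_1=(n-1)\Delta/2$, as claimed.

*(c) Arbitrary schedules.* Let $\Delta=1/(100\sqrt T)$. All rewards are paid in layer 3.

Root action 1 leads with equal probability to $W$ or $L$. At $W$, actions 1 and 0 yield payoffs $1$ and $3/4$. At $L$, they yield $0$ and $1/4$.

Root action 0 leads to two successive states, each of which displays a fresh uniform bit. The payoff is $1/8+\Delta$, plus $1/4$ for each action that matches the displayed bit. The optimal values of root actions 0 and 1 are thus $5/8+\Delta$ and $5/8$.

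At each non-root state where actions matter, their search values differ by exactly $1/4$. So in round $t$ the better action has the same probability $q=q_t\ge1/2$ at all such states.

After root action 0, the action sequence is independent of the payoff, and
$$Q_t(x_1,0)=\tfrac18+\Delta+\tfrac q2.$$
After root action 1, the next action is uniform, and the conditional payoffs are $q$ and $\frac34-\frac q2$. Therefore
$$Q_t(x_1,0)-Q_t(x_1,1)=\Delta-\frac{1-q}4-\frac1{\eta_t}\log\cosh\Big(\tfrac34\eta_t\big(q-\tfrac12\big)\Big).$$

If $q\le3/4$, the first subtracted term is at least $1/16$. Otherwise the second is at least $\min\{\eta_t,1\}/100$. This uses $\log\cosh z\ge z^2/3$ for $|z|\le1$ and monotonicity in $\eta_t$.

In either case, the log-odds of root action 0 increase by at most
$$\eta_t\big(\Delta-\min\{\eta_t,1\}/100\big)\le25\Delta^2.$$
During the first $T$ rounds they never exceed $1/400$. Root action 1 therefore keeps probability at least $1/3$, and the error is at least $\Delta/3$. ∎

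**Proof of Corollary 4.** Since $pe^\eta=p^{1-\alpha}$, the constant $\beta$ tends to zero when $\alpha\le1$. The first claim follows from Theorem 2(b). The lower bound in Theorem 3(a) is at least $1-1/\alpha-p-\ell$. Letting $\ell\to0$ gives the second claim. ∎

**Proof of Proposition 5.** Replace each state $y$ below the root by pairs $(y,a')$. On arrival at $y$, the new environment draws $a'\sim\pi(\cdot|y)$. It then pays $r(y,a')$ and moves as if $a'$ had been played, whatever the agent does. The new policy plays $a'$ at $(y,a')$.

Actions and rewards have the same joint law in both environments, so the reward and policy heads agree. The value head is evaluated before the next action is read. It therefore equals
$$\sum_{a'}\pi(a'|y)\,Q^\pi(y,a')=V^\pi(y),$$
and also agrees. In the new environment, no action after the first has any effect. Its optimal action values at the root are thus $Q^\pi(x,\cdot)$. ∎

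### A.3 Main results: Section 5

**Proof of Theorem 6.** Define
$$\delta_t=\max_a|Q_t-\bar Q_t|,\qquad d_t=(Y_t-\mathcal T^{\pi_t}Y_t)_+,\qquad e_t=(U_t-\mathcal T^{\pi_{t+1}}U_t)_+.$$
All $Y_t$ are admissible. Since rewards are nonnegative, $d_0=0$.

*Step 1: the new policy delivers the search value.* Let $\bar U_t=\mathbb L_{a\sim\pi_t}[\bar Q_t]$, so that $|U_t-\bar U_t|\le\delta_t$. By (4),
$$\sum_a\pi_{t+1}(a|x)Q_t(x,a)-U_t(x)=\tfrac1\eta\,\mathrm{KL}\big(\pi_{t+1}(\cdot|x)\,\|\,\pi_t(\cdot|x)\big)\ge0.$$
The upper bound in Lemma 2 now gives
$$U_t\le\mathcal T^{\pi_{t+1}}\bar U_t+\delta_t+M^md_t\le\mathcal T^{\pi_{t+1}}U_t+\delta_t+M\delta_t+M^md_t.$$
Together with the definition of $Y_{t+1}$, this shows
$$e_t\le\delta_t+M\delta_t+M^md_t,\qquad d_{t+1}\le M^be_t.\tag{7}$$

By (5), $\|e_t\|_h\le2\varepsilon+\|e_{t-1}\|_{h+m+b}$, where $e_{-1}=0$. These norms vanish beyond layer $H$. Hence, for all $h$ and $t<T$,
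$$\|e_t\|_h,\ \|d_t\|_h\le B:=2\varepsilon\Big\lceil\frac H{m+b}\Big\rceil.$$

*Step 2: a lower bound on the update.* Iterating $\mathcal T^{\pi_{t+1}}U_t\ge U_t-e_t$ gives $Y_{t+1}\ge U_t-\sum_{i<b}M^ie_t$. Combining this with the lower bound in Lemma 2, we obtain
$$\frac1\eta\log\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}=Q_t(x,a)-U_t(x)\ge(r+PY_t)(x,a)-Y_{t+1}(x)-w_t(x),\tag{8}$$
where
$$w_t=\delta_t+\sum_{i=1}^{m-1}M^id_t+\sum_{i=0}^{b-1}M^ie_t.$$
Since $\varepsilon\le B$ and $m,b\le H$,
$$\|w_t\|_h\le(m+b)B\le2\varepsilon(H+m+b)\le6H\varepsilon.$$

*Step 3: telescoping.* Let $\mathbb E^*$ denote expectation under an optimal policy. Summing (8) over layers gives
$$V^*(x_1)-Y_t(x_1)\le\sum_{h=1}^H\mathbb E^*\Big[\frac1\eta\log\frac{\pi_{t+1}(a_h|x_h)}{\pi_t(a_h|x_h)}+Y_{t+1}(x_h)-Y_t(x_h)\Big]+6H^2\varepsilon.$$
Now sum over $t<T$, using $\pi_T/\pi_0\le A$ and $Y_T-Y_0\le1$. This yields
$$\frac1T\sum_{t<T}\big(V^*(x_1)-Y_t(x_1)\big)\le\frac HT\Big(1+\frac{\log A}\eta\Big)+6H^2\varepsilon.\tag{9}$$
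Finally,
$$Y_t(x_1)-V^{\pi_t}(x_1)=\sum_h\mathbb E^{\pi_t}\big[(Y_t-\mathcal T^{\pi_t}Y_t)(x_h)\big]\le HB\le2H^2\varepsilon.$$
Adding this to (9) proves the first claim.

*Step 4: the last iterate.* If $Q_t=\bar Q_t$ for all $t$, then (7) gives $d_t=e_t=0$. Lemma 2 then implies
$$Y_t\le\mathcal T^{\pi_t}Y_t\le U_t\le Y_{t+1}\le V^{\pi_{t+1}}.$$
Each summand on the left of (9) is therefore at least $V^*(x_1)-V^{\pi_T}(x_1)$. ∎

**Proof of Corollary 7.** The excess loss is the sum of the mean squared distances between the fitted heads and the exact heads. The fitted and exact predicted returns, $g_t$ and $\bar g_t$, are each sums of $m+1$ heads. Hence
$$\mathbb E_{\mu_h,u}(g_t-\bar g_t)^2\le(m+1)\ell.$$

By Lemma 1, $|Q_t-\bar Q_t|\le e^\eta\,\mathbb E_u|g_t-\bar g_t|$. Follow any policy to layer $h$ and then take the action that maximizes this error. The resulting state-action distribution is at most $C\mu_h$. The Cauchy–Schwarz inequality gives $\|\delta_t\|_h\le e^\eta\sqrt{C(m+1)\ell}$, and Theorem 6 applies. ∎

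**Proof of Theorem 8.** Each seed sequence, followed by $\pi_t$, defines a policy. Hence $Q_t\le Q^*$. Suppose that $V^{\pi_t}=V^*$ in all layers after $k$. Initially this holds with $k=H$.

(a) At a root in a layer $h\ge k$, following $\pi_t$ after the first action attains $Q^*$. So $Q_t=Q^*$ in these layers, and $\pi_{t+1}$ is optimal in all layers after $k-1$.

(b) At a root with $h+m>k$, some seed sequence acts optimally until depth $m$. In the first case it repeats the optimal rule. In the second it lists the actions of an optimal trajectory. At depth $m$ we have $Y_t=V^*$, so $Q_t=Q^*$. Thus $\pi_{t+1}$ is optimal in all layers after $k-m$.

(c) Let layer $h$ contain states $s_h^1,\dots,s_h^A$ and a state $n_h$. Write $\bar s_h$ for the uniform distribution on the states $s_h^i$. The transitions and rewards are as follows.

- From $s_h^i$, action $i$ leads to $\bar s_{h+1}$, and every other action leads to $n_{h+1}$.
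- From $n_h$, every action leads to $\bar s_{h+1}$ with probability $1/A$ and to $n_{h+1}$ otherwise.
- The only rewards are $r(s_H^i,a)=\mathbf 1\{a=i\}$ and $r(n_H,a)=1/A$.

The initial state is $s_1^1$, and its optimal value is $1$.

A decision rule that is the same at all states of layer $h$ has the same effect from $\bar s_h$ as from $n_h$. It produces the same next-state distribution, or the same expected reward if $h=H$.

We claim that $\pi_t$ is uniform in layers $h\le H-t$. This holds for $t=0$. Assume it for $t$, and take a root in a layer $h\le H-t-1$. Every rule in $\mathcal U_t$, including $\pi_t$, is the same at all states of layer $h+1$. The return of every seed sequence is therefore independent of the root action. So $\pi_{t+1}$ is uniform at this root, which proves the claim.

For $t\le H-1$, the policy $\pi_t$ thus reaches a state $s^i_{H-t+1}$ with total probability $1/A$. Each of the remaining $t$ steps adds at most $1/A$ to the expected payoff. Hence
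$$V^{\pi_t}(s_1^1)\le\frac{t+1}A\le\frac12.\qquad∎$$
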